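# Truthful sub-optimal resource allocation over weight-balanced graphs via residual prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether selfish agents can be paid to run the sub-optimal resource allocation algorithm of Liang, Zeng and Hong with their true costs. For every value of its parameter $\varepsilon$, exactly truthful payments exist if and only if there is one resource or the graph is undirected. With one resource on a directed graph, they exist although the algorithm minimizes no weighted sum of the costs plus a fixed penalty. With several resources on a directed graph, the unavoidable gain from lying has order $\varepsilon^2$, and we compute its coefficient. This obstruction extends to all smooth algorithms that use identical agents, have a unique exponentially stable equilibrium on every directed ring, and guarantee a positive share of the optimal cost reduction. Finally, we determine when truthful payments need no subsidy.

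## 1. Introduction

In distributed resource allocation, agents divide fixed amounts of resources among themselves so as to minimize the sum of their private costs. Exact continuous-time algorithms were given by Yi, Hong and Liu (2016) for undirected graphs, and by Cherukuri and Cortés (2016) for weight-balanced digraphs with graph-dependent gains. Liang, Zeng and Hong (2017) accepted an $O(\varepsilon)$ error in exchange for a simpler algorithm that converges on every strongly connected weight-balanced graph. Liang, Zeng, Chen and Hong (2019) added local constraints.

These works assume that each agent uses its true cost. The usual way to enforce this is the VCG payment of Vickrey (1961), Clarke (1971) and Groves (1973). It was applied to distributed algorithms by Parkes and Shneidman (2004), Tanaka, Farokhi and Langbort (2013), and Xie, Wang, Tang and Song (2026). However, VCG payments generally lose truthfulness when the optimum is only approximated (Nisan and Ronen, 2007). For approximate algorithms, Tanaka et al. (2013) prove only that the gain from lying vanishes with the optimization error.

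Some sub-optimal rules are exactly truthful. The main examples are *affine minimizers*, which minimize a weighted sum of the costs plus a fixed penalty. On rich nonconvex domains, and under further conditions, there are no others (Roberts, 1979; Nath and Sen, 2015), while exceptions are known for auctions of one kind of good (Myerson, 1981; Dobzinski and Nisan, 2015). Closest to our setting, Andreyanov and Sadzik (2021) let each trader's price rise linearly with the quantity traded, and obtain a truthful, nearly efficient centralized exchange with a budget surplus. With private values, their allocation is that of Liang et al. (2017) on a complete graph.

On a directed graph, the algorithm of Liang et al. (2017) has no saddle-point interpretation, and its equilibrium depends on the orientation of the links. This motivates our question: *can that equilibrium still be made truthful?* To our knowledge, the question has not been studied.

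Our contributions are the following. (i) We show that truthful payments exist exactly when there is one resource or the graph is undirected, and we find all of them. (ii) In the remaining case, we compute the leading term of the smallest achievable gain from lying. It couples the asymmetry of the graph with commutators of the agents' Hessians. (iii) We prove that a broad class of nonlinear topology-independent algorithms meets the same obstruction. (iv) We give a necessary and sufficient condition for avoiding a deficit. On bounded-degree expanders it holds with relative cost error $O(N^{-2})$, where $N$ is the number of agents.

Section 2 gives preliminaries and states the problem. Section 3 constructs the payments, Section 4 contains the main results, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $1_N$ is the all-ones vector, and $e_i$ is a coordinate vector. $M^+$ is the Moore–Penrose inverse and $\succeq$ is the semidefinite order. Bold vectors stack the agents' variables. For a graph matrix such as $L$, we write $\mathbf L=L\otimes I_n$. The subscript $-i$ deletes agent $i$.

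## 2. Preliminaries and Formulation

### 2.1 Preliminaries

Let $a_{ij}>0$ if agent $i$ receives from agent $j$, and $a_{ij}=0$ otherwise. The Laplacian is given by $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$. The graph is undirected if $L=L^T$, and weight-balanced if $1_N^TL=0$. For a strongly connected weight-balanced graph, $L+L^T\succeq0$, and the kernels of $L$, $L^T$ and $L+L^T$ are spanned by $1_N$ (Bullo, Cortés and Martínez, 2009). Hence $L^+$ inverts $L$ on $1_N^\perp$, and $v^TL^+v\ge0$ for all $v$.

If a map $\Psi$ is continuous and strongly monotone, then every affine subspace contains exactly one point at which $\Psi$ is normal to that subspace (Facchinei and Pang, 2003, Theorem 2.3.3).

We need two more known facts.

**Lemma 1** (cf. Rochet, 1987). *Let $x(c)$ be $C^1$ on an open set. Suppose that some function $\tau$ satisfies $c^Tx(c)-\tau(c)\ge c^Tx(c')-\tau(c')$ for all $c,c'$. Then $\partial x/\partial c$ is symmetric.*

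Indeed, $u(c)=c^Tx(c)-\tau(c)$ satisfies $x(c)^T(c'-c)\le u(c')-u(c)\le x(c')^T(c'-c)$, so $x=\nabla u$.

**Lemma 2** (Vesentini; see Ransford, 1995, Section 6.4). *The logarithm of the spectral radius of a holomorphic matrix function is subharmonic.*

### 2.2 Problem formulation

There are $N\ge2$ agents and $n$ resources. Agent $i$ initially holds a known bundle $b_i\in\mathbb R^n$ and has a private cost $f_i$. We write $f$ both for the cost profile and for the total cost $f(\mathbf x)=\sum_if_i(x_i)$. Put
$$\Omega_0=\Big\{\mathbf y:\sum_iy_i=0\Big\},\qquad \Omega=\mathbf b+\Omega_0,$$
and let $\mathbf x^*$ minimize $f$ over $\Omega$. The algorithm of Liang et al. (2017) is
$$\dot{\mathbf x}=-\nabla f(\mathbf x)-\boldsymbol\lambda,\qquad \varepsilon\dot{\boldsymbol\lambda}=-\mathbf L\boldsymbol\lambda+\varepsilon(\mathbf x-\mathbf b).\tag{1}$$

The following assumption holds throughout.

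**Assumption 1.**
1) Each cost lies in the set $\mathcal F$ of strongly convex $C^2$ functions on $\mathbb R^n$.
2) The graph is weight-balanced and strongly connected.

We record the basic properties of (1), with no smallness condition on $\varepsilon$.

**Lemma 3.** *For every $\varepsilon>0$, (1) has a unique equilibrium $(\bar{\mathbf x},\bar{\boldsymbol\lambda})$. It is globally asymptotically stable, and $\bar{\mathbf x}\in\Omega$. If $f$ is $c_0$-strongly convex, then*
$$f(\bar{\mathbf x})-f(\mathbf x^*)\le\Big(\frac{\varepsilon\|L^+\|}{c_0}\Big)^2\big(f(\mathbf b)-f(\mathbf x^*)\big).\tag{2}$$

*Proof.* The equation $\mathbf L\boldsymbol\lambda=\varepsilon(\mathbf x-\mathbf b)$ holds if and only if $\mathbf x\in\Omega$ and
$$\boldsymbol\lambda=1_N\otimes\mu+\varepsilon\mathbf L^+(\mathbf x-\mathbf b)\tag{3}$$
for some $\mu$. Thus equilibria correspond to the points of $\Omega$ at which the strongly monotone map
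$$\Psi(\mathbf x)=\nabla f(\mathbf x)+\varepsilon\mathbf L^+(\mathbf x-\mathbf b)$$
is normal to $\Omega$. There is exactly one such point.

As in Liang et al. (2017), the squared distance to the equilibrium has derivative at most $-2c_0\|\mathbf x-\bar{\mathbf x}\|^2$. Since $\mathbf x\equiv\bar{\mathbf x}$ forces $\boldsymbol\lambda\equiv\bar{\boldsymbol\lambda}$, the invariance principle gives stability and convergence.

Let $\mathbf y=\bar{\mathbf x}-\mathbf b$. Strong convexity at $\bar{\mathbf x}$ and (3) give
$$f(\bar{\mathbf x})-f(\mathbf x^*)\le\frac{\varepsilon^2\|\mathbf L^+\mathbf y\|^2}{2c_0},\qquad f(\mathbf b)-f(\bar{\mathbf x})\ge\frac{c_0}2\|\mathbf y\|^2.$$
These imply (2). $\square$

An agent may run (1) with a false cost $g_i\in\mathcal F$. An operator charges agent $i$ an amount $t_i$, which may depend on the whole declared profile. The payments are *truthful* if
$$f_i(\bar x_i(f))+t_i(f)\le f_i(\bar x_i(g_i,f_{-i}))+t_i(g_i,f_{-i})\tag{4}$$
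for all $i$, $f$ and $g_i$. The left side minus the right side is the *gain from lying*. An algorithm is *implementable* if truthful payments exist for its equilibrium allocation. Payments are *individually rational* if $f_i(\bar x_i(f))+t_i(f)\le f_i(b_i)$ always holds. They have *no deficit* if $\sum_it_i(f)\ge0$ always holds.

Our goal is to determine

1) when (1) is implementable, and how far from it the algorithm is otherwise;
2) whether another topology-independent design can do better;
3) when truthful payments can be individually rational with no deficit.

## 3. Payment design

For comparison, consider the VCG-type payment $t_i=\sum_{j\ne i}f_j(\bar x_j)$. Under it, each agent bears the total cost. Every declaration produces a feasible allocation, so the gain from lying is at most $f(\bar{\mathbf x})-f(\mathbf x^*)=O(\varepsilon^2)$. This is the argument of Tanaka et al. (2013).

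To make the gain zero, we use the price that the rest of the network presents to an agent. Fix $i$ and $f_{-i}$, and hold $x_i$ at a value $\xi$. The remaining equilibrium equations are
$$x_i=\xi,\qquad \nabla f_j(x_j)+\lambda_j=0\quad(j\ne i),\qquad \mathbf K\boldsymbol\lambda=\mathbf x-\mathbf b,\tag{5}$$
where $K=L/\varepsilon$. We call $R_i(\xi)=\lambda_i$ the *residual price*.

**Lemma 4.** *System (5) has a unique solution, which is $C^1$ in $\xi$. The map $R_i$ is monotone, with Jacobian*
$$R_i'(\xi)=\big[(\mathbf K+\Delta)^{-1}\big]_{ii}.\tag{6}$$
*Here $\Delta$ is block diagonal, with $\Delta_i=0$ and $\Delta_j=\nabla^2f_j(x_j)^{-1}$ for $j\ne i$. Moreover, $\bar x_i(f)$ is the unique zero of $\nabla f_i+R_i$.*

*Proof.* By (3), system (5) says that $\mathbf x$ lies in $\{\mathbf x\in\Omega:x_i=\xi\}$ and that $\Psi_j(\mathbf x)=-\mu$ for all $j\neq i$. Equivalently, $\Psi(\mathbf x)$ is normal to this affine subspace. This determines $\mathbf x$, and then $\mu$ and $\boldsymbol\lambda$. The Jacobian of $\Psi$ has positive definite symmetric part, so the implicit function theorem gives $C^1$ dependence.

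Differentiating (5) gives $(\mathbf K+\Delta)\,d\boldsymbol\lambda=e_i\otimes d\xi$. The symmetric part of $\mathbf K+\Delta$ is positive definite, because the quadratic form of $\Delta$ is positive on nonzero consensus vectors. This proves (6), and shows that $R_i'$ has positive definite symmetric part. Finally, the equilibrium equations of (1) are (5) together with $\nabla f_i(\xi)+\lambda_i=0$. $\square$

We propose the payment
$$t_i=P_i(\bar x_i),\qquad P_i(\xi)=\int_0^1R_i\big(b_i+s(\xi-b_i)\big)^T(\xi-b_i)\,ds.\tag{7}$$
Charging the integral of a residual price goes back to Vickrey (1961) and Ausubel (2006) for efficient allocations. The next lemma adapts the standard taxation principle to (1), and shows that (7) is the only candidate up to a constant.

**Lemma 5.** *Fix $i$ and $f_{-i}$. A payment satisfying (4) exists if and only if $R_i$ is a gradient. In that case, all such payments have the form $P_i(\bar x_i)+k_i$, with $k_i$ independent of $f_i$. They are individually rational if and only if $k_i\le0$.*

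*Proof.* If $R_i$ is a gradient, then $R_i=\nabla P_i$ and $P_i$ is convex. By Lemma 4, $\bar x_i(f)$ minimizes $f_i+P_i$ over $\mathbb R^n$, which gives (4). Since $P_i(b_i)=0$, it also gives individual rationality when $k_i\le0$.

Conversely, suppose that (4) holds. Two declarations with the same allocation must have the same payment, so $t_i=T(\bar x_i)$ for some function $T$. Fix any $\gamma>0$. By Lemma 4, the cost
$$g_\xi(x)=\tfrac\gamma2\|x-\xi\|^2-R_i(\xi)^Tx$$
receives the allocation $\xi$. Applying (4) to $g_\xi$ and $g_{\xi+v}$ in both orders gives
$$R_i(\xi)^Tv-\tfrac\gamma2\|v\|^2\le T(\xi+v)-T(\xi)\le R_i(\xi+v)^Tv+\tfrac\gamma2\|v\|^2.$$
Hence $\nabla T=R_i$ and $T=P_i+k_i$. Individual rationality for $g_{b_i}$ requires $k_i\le0$. $\square$

**Remark 1.** Suppose that agent $i$ alters its dynamics or its broadcast value $\lambda_i$ in any way, and the network settles at a feasible allocation. The other agents' equations and $1_N^TL=0$ then imply (5) for some $\xi$. So the agent obtains only what it could obtain by declaring $g_\xi$.

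## 4. Main Results

### 4.1 Implementability analysis

We first study quadratic costs $\frac12x_j^TH_jx_j-c_j^Tx_j$ under a general linear coupling $Z\in\mathbb R^{nN\times nN}$. With $H=\operatorname{diag}(H_j)$, consider the system
$$\mathbf y\in\Omega_0,\qquad H\mathbf y-\mathbf c+Z\mathbf y\perp\Omega_0.\tag{8}$$
The equilibrium of (1) solves (8) with $\mathbf y=\mathbf x-\mathbf b$ and $Z=\varepsilon\mathbf L^+$, after a constant shift of $\mathbf c$.

Fix $i$, and take $H_i=I_n$ and $H_j=D_j^{-1}\succ0$ for $j\ne i$. Put $D=\operatorname{diag}(D_j)_{j\ne i}$ and $U=1_{N-1}\otimes I_n$. Let $E$ extend $\mathbf y_{-i}$ to a vector of $\Omega_0$ by setting $y_i=-U^T\mathbf y_{-i}$. Then (8) reads
$$(D^{-1}+UU^T+E^TZE)\,\mathbf y_{-i}=\mathbf c_{-i}-Uc_i.$$
Whenever this matrix is invertible, the sensitivity of agent $i$ to its own declaration is
$$S=\frac{\partial y_i}{\partial c_i}=U^T(D^{-1}+UU^T+E^TZE)^{-1}U.\tag{9}$$

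The key observation is that, with two or more resources, symmetry of this one block forces symmetry of the whole coupling.

**Lemma 6.** *Let $n\ge2$. If $S$ is symmetric for all positive definite $D_j$ for which it is defined, then $E^TZE$ is symmetric.*

*Proof.* Put $\Sigma=\sum_{j\ne i}D_j$, and replace $D$ by $sD$. For small $s>0$,
$$S=s\Sigma-s^2\Sigma^2-s^2U^TDE^TZEDU+O(s^3).$$
Therefore the blocks of $Y=E^T(Z-Z^T)E$ satisfy
$$\sum_{j,k\ne i}D_jY_{jk}D_k=0.$$
By continuity, this also holds for positive semidefinite $D_j$.

Taking $D_j=I_n$ and all other blocks zero gives $Y_{jj}=0$. For $j\neq k$, take $D_j=vv^T$, $D_k=ww^T$, and all other blocks zero. Since $Y_{kj}=-Y_{jk}^T$, we obtain
$$(v^TY_{jk}w)(vw^T-wv^T)=0.$$
Thus $v^TY_{jk}w=0$ whenever $v$ and $w$ are linearly independent. Such pairs are dense because $n\ge2$. Hence $Y=0$. $\square$

For algorithm (1), let $L_{-i}$ be $L$ with row and column $i$ deleted. If $\boldsymbol\lambda=\mathbf L^+E\mathbf y_{-i}$, then $E^T\boldsymbol\lambda=(\lambda_j-\lambda_i)_{j\ne i}$, and $\mathbf L_{-i}E^T\boldsymbol\lambda=\mathbf y_{-i}$. Consequently,
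$$E^TZE=\varepsilon\mathbf G,\qquad G=(L_{-i})^{-1}.\tag{10}$$
All row and column sums of $L$ vanish, so $G$ is symmetric if and only if $L$ is.

**Theorem 1.** *For every $\varepsilon>0$, algorithm (1) is implementable if and only if $n=1$ or the graph is undirected. More precisely:*

1) *If $n=1$ or $L=L^T$, the payments (7) are truthful and individually rational.*
2) *If $n\ge2$ and $L\ne L^T$, then for every agent $i$ there are quadratic costs $f_{-i}$ for which no payment satisfies (4).*
3) *If $n=1$ and $L\ne L^T$, the allocation is not an affine minimizer. That is, there are no weights $w_i\ge0$, not all zero, and no function $\psi$ such that $\bar{\mathbf x}(f)$ minimizes $\sum_iw_if_i(x_i)+\psi(\mathbf x)$ over $\Omega$ for all $f$.*

*Proof.* 1) If $n=1$, the continuous function $R_i$ is a derivative. If $L=L^T$, its Jacobian (6) is symmetric. In both cases Lemma 5 applies.

2) By Lemma 6 and (10), $S$ is not symmetric for some choice of the $D_j$. Restrict agent $i$ to the costs $\frac12\|x\|^2-c^Tx$. Then (4) is the hypothesis of Lemma 1 with $\tau=t_i+\frac12\|\bar x_i\|^2$. It would force $S$ to be symmetric.

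3) Suppose that $w$ and $\psi$ exist. Put $W=\operatorname{diag}(w)$ and $Q=(I+K)^{-1}$. The costs $\frac12x_i^2-c_ix_i$ give $\bar{\mathbf x}=(I-Q)\mathbf c+Q\mathbf b$. Lemma 1 applies to $W\bar{\mathbf x}$, with $\tau=\frac12\bar{\mathbf x}^TW\bar{\mathbf x}+\psi(\bar{\mathbf x})$. Hence $WQ=Q^TW$, or equivalently $L^TW=WL$. Applying this identity to $1_N$ gives $L^Tw=0$. So $w$ is a positive multiple of $1_N$, and $L=L^T$, a contradiction. $\square$

**Remark 2.** On an undirected graph, $\bar{\mathbf x}$ minimizes $f(\mathbf x)+\frac\varepsilon2(\mathbf x-\mathbf b)^T\mathbf L^+(\mathbf x-\mathbf b)$ over $\Omega$, so that case also follows from VCG theory. Part 3 shows that the directed case does not.

### 4.2 Manipulation and redesign

We now measure the failure in part 2 of Theorem 1. Fix $i$ and quadratic costs $f_{-i}$ with inverse Hessians $D_j$. Define
$$\Sigma=\sum_{j\ne i}D_j,\qquad \Theta=\Sigma+\Sigma^2,\qquad C=\sum_{\substack{j<k\\ j,k\ne i}}(G_{jk}-G_{kj})(D_jD_k-D_kD_j).$$
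Let the true and declared costs of agent $i$ range over
$$\tfrac12\|x\|^2-c^Tx,\qquad c^T\Sigma(I+\Sigma)^{-1}c\le r^2.\tag{11}$$
Let $\eta(\varepsilon)$ be the infimum, over all payments, of the supremum of the gain from lying.

**Theorem 2.** *As $\varepsilon\to0$,*
$$\eta(\varepsilon)=\frac{r^2}{8}\big\|\Theta^{-1/2}C\,\Theta^{-1/2}\big\|^2\varepsilon^2+O(\varepsilon^3).$$
*If $n\ge2$ and $L\ne L^T$, then for every $i$ the coefficient is positive for suitable $D_j$.*

*Proof.* (i) *Sensitivity.* We have $(D^{-1}+UU^T)^{-1}U=DU(I+\Sigma)^{-1}$. Expanding (9) with (10), we find that the symmetric and skew parts of $S$ are
$$S_+=\Sigma(I+\Sigma)^{-1}+O(\varepsilon),\qquad S_-=-\tfrac\varepsilon2(I+\Sigma)^{-1}C(I+\Sigma)^{-1}+O(\varepsilon^2).$$
So the skew matrix $X=S_+^{-1/2}S_-S_+^{-1/2}$ has norm
$$a=\tfrac\varepsilon2\|\Theta^{-1/2}C\,\Theta^{-1/2}\|+O(\varepsilon^2).\tag{12}$$

(ii) *Exact value on a ball.* Put $u=S_+^{1/2}c$. The gain of an agent with true parameter $u$ that declares $u'$ is
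$$u^T(I+X)(u'-u)+\tau(u)-\tau(u'),$$
where $\tau=t_i+\frac12\|\bar x_i\|^2$ can be chosen freely. We claim that the optimal value over the ball $\|u\|\le r$ is
$$r^2\big(\sqrt{1+a^2}-1\big).\tag{13}$$

For the upper bound, choose $\tau=\frac12\|u\|^2$. Since $\|I+X\|=\sqrt{1+a^2}$, the gain is
$$u^T(I+X)u'-\tfrac12\|u\|^2-\tfrac12\|u'\|^2\le\big(\sqrt{1+a^2}-1\big)\|u\|\|u'\|.$$

The lower bound is trivial if $a=0$. Otherwise, $X$ has an invariant plane on which it is $a$ times a quarter turn. Choose $u_0$ in that plane with $\|u_0\|=r$, and set $u_{k+1}=(I+X)^Tu_k/\sqrt{1+a^2}$. Each $u_k$ has norm $r$, and $u_k^T(I+X)(u_{k+1}-u_k)$ equals (13). Sum the gains around the cycle $u_0,u_1,\dots,u_m,u_0$. The terms in $\tau$ cancel, and the remaining term of the closing step is bounded independently of $m$. The average gain therefore tends to (13), which proves the claim.

(iii) *Conclusion.* In the variable $u$, the set (11) lies between two centered balls with radii $r(1+O(\varepsilon))$. The optimal value is monotone under inclusion, so (12) and (13) give the expansion. If $L\ne L^T$, choose $j,k$ with $G_{jk}\ne G_{kj}$. Noncommuting $D_j$ and $D_k$, with all other blocks equal to $I_n$, give $C\ne0$. $\square$

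Thus, in this case, no payment improves on the order $\varepsilon^2$ attained by VCG.

We next ask whether changing the algorithm helps. On the directed ring with $N$ agents and $\mathbf b=0$, consider
$$\dot\zeta_i=F\big(\zeta_i,\nabla f_i(x_i),\zeta_{i-1},\nabla f_{i-1}(x_{i-1})\big),\qquad x_i=h(\zeta_i),\tag{14}$$
with indices modulo $N$. The state $\zeta_i$ has any finite dimension. The maps $F$ and $h$ are $C^1$ and do not depend on $i$ or $N$.

**Assumption 2.** For every $N\ge2$ and all quadratic costs in $\mathcal F$, system (14) has a unique equilibrium. Its Jacobian there is Hurwitz, and its allocation is feasible.

This is the first design requirement of Liang et al. (2017), imposed without knowledge of the graph. Algorithm (1) satisfies it by Lemma 3.

**Theorem 3.** *Let $n\ge2$. Suppose that (14) satisfies Assumption 2 and is implementable on every directed ring, at least for quadratic costs. Then for every $N\ge2$ and $\delta>0$, there are quadratic costs with Hessians $I_n$ such that*
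$$f(\mathbf b)-f(\bar{\mathbf x})<\delta\,\big(f(\mathbf b)-f(\mathbf x^*)\big),\qquad \mathbf x^*\ne\mathbf b.$$

*Proof.* We use the costs $\frac12x_j^TH_jx_j-c_j^Tx_j$.

(i) *Linearization.* For $H=I$ and $\mathbf c=0$, uniqueness and rotational symmetry force all agents to have one equilibrium state $\zeta^\circ$. Feasibility gives $h(\zeta^\circ)=0$, so $F(\zeta^\circ,0,\zeta^\circ,0)=0$. Hence this is the equilibrium for every $N$ and $H$ when $\mathbf c=0$. The linearized system has the form
$$\dot{\mathbf p}=\mathcal A\mathbf p+\mathcal B\mathbf u,\qquad \mathbf y=\mathcal C\mathbf p,\qquad \mathbf u=(I-H)\mathbf y+\mathbf c,$$
where $\mathbf u$ is the variation of $\mathbf x-\nabla f(\mathbf x)$.

The three matrices are block circulant. On the Fourier mode $(z^{-j}v)_j$ with $z^N=1$, they act as $A(z)=A_0+zA_1$, $B(z)=B_0+zB_1$ and $C_0$. These coefficients do not depend on $N$ or $H$. By Assumption 2, $A(z)$ is Hurwitz at every root of unity. The matrix $\mathcal J=-\mathcal C\mathcal A^{-1}\mathcal B$ therefore exists and has the rational symbol
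$$J(z)=-C_0A(z)^{-1}B(z).$$
Feasibility gives $J(1)=0$.

For general $H$, the Jacobian has determinant $\det\mathcal A\cdot\det(I-\mathcal J(I-H))$, which is nonzero. By the implicit function theorem, the equilibrium is $C^1$ in $\mathbf c$. Its allocation has derivative at zero, in direction $\mathbf c$, equal to the unique solution of
$$\mathbf y=\mathcal J\big((I-H)\mathbf y+\mathbf c\big).\tag{15}$$

(ii) *Consequence of stability.* Let $\alpha(z)$ be the largest real part of an eigenvalue of $A(z)$. This function is continuous, and it is subharmonic by Lemma 2 applied to $e^{A(z)}$. It is nonpositive on the unit circle, and $\alpha(1)<0$. The maximum principle gives $\alpha<0$ in the open unit disc. Thus $J$ has no pole there.

(iii) *Consequence of truthfulness.* Suppose that $\det J\not\equiv0$. It has finitely many zeros, so for every large prime $N$, $J(z)$ is invertible at all $N$th roots of unity other than $1$. For such $N$, the matrix $\mathcal J$ has range $\Omega_0$ and kernel $\Omega_0^\perp$. Equation (15) is then exactly (8) with $Z=\mathcal J^+-I$.

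By implementability and Lemma 1, the sensitivity (9) is symmetric for all $D_j\succ0$. Lemma 6 shows that $\mathcal J^+$ is symmetric on $\Omega_0$. Hence $\mathcal J$ is symmetric. Moreover, $I-(1-s)\mathcal J$ is invertible for every $s>0$, by step (i) with $H=sI$. So the eigenvalues of $\mathcal J$ lie in $[0,1]$.

It follows that $J(z)$ is Hermitian, with norm at most one, on a dense subset of the unit circle. Thus $J$ has no pole on the circle either. For each $v\in\mathbb C^n$, the function $v^*J(z)v$ is holomorphic near the closed disc and real on its boundary, hence constant. Since $J(1)=0$, we obtain $J\equiv0$, a contradiction. Therefore $\det J\equiv0$.

(iv) *Conclusion.* Fix any $N\ge2$. The symbol is singular at a nontrivial $N$th root of unity. Taking the real or imaginary part of a corresponding null vector gives a nonzero $\mathbf c\in\Omega_0$ with $\mathcal J\mathbf c=0$. For the costs $\frac12\|x_j\|^2-sc_j^Tx_j$, we have $\mathbf x^*=s\mathbf c$ and $\bar{\mathbf x}=o(s)$ as $s\to0$. The optimal cost reduction is $s^2\|\mathbf c\|^2/2$, whereas the algorithm achieves $o(s^2)$. $\square$

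**Remark 3.** For $n=1$, algorithm (1) is implementable, and by (2) it achieves at least the share $1-\varepsilon^2\|L^+\|^2$ on the same costs. Adding a second resource thus lowers the best truthful guarantee on a given ring from arbitrarily close to one to zero. Algorithms with a continuum of equilibria, or with gains tuned to $N$, are outside Theorem 3. Directed rings are a familiar test of size-independent stability (Tegling, Bamieh and Sandberg, 2022), and the end of step (iii) is the classical fact that a causal filter with real frequency response is constant.

### 4.3 Budget balance

We return to the implementable cases of (1). Let $\mathcal F_\kappa$ be the set of costs in $\mathcal F$ with Hessian at most $\kappa I_n$, and define
$$\rho_i=\Big[\big(K+\kappa^{-1}(I-e_ie_i^T)\big)^{-1}\Big]_{ii}.$$

**Theorem 4.** *Let $n=1$ or $L=L^T$, and let true and declared costs lie in $\mathcal F_\kappa$. Truthful, individually rational payments with no deficit exist if and only if*
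$$K+K^T\succeq K^T\operatorname{diag}(\rho_1,\dots,\rho_N)\,K.\tag{16}$$
*In that case, the payments (7) have all three properties.*

*Proof.* Lemma 5 remains valid on $\mathcal F_\kappa$, by taking $\gamma=\kappa$ in its proof. So (7) is the largest truthful and individually rational payment, and it suffices to examine its sum.

We claim that $R_i'\preceq\rho_iI_n$, with equality when the other agents' Hessians equal $\kappa I_n$. In (6), $\Delta\succeq\Delta_0=\kappa^{-1}(I-e_ie_i^T)\otimes I_n$. If $L=L^T$, the claim holds because inversion reverses the semidefinite order. If $n=1$, both $K+\Delta$ and $K+\Delta_0$ have nonpositive off-diagonal entries and positive definite symmetric parts. They are thus nonsingular M-matrices, with nonnegative inverses. The claim follows from the entrywise inequality
$$(K+\Delta_0)^{-1}-(K+\Delta)^{-1}=(K+\Delta_0)^{-1}(\Delta-\Delta_0)(K+\Delta)^{-1}\ge0.$$

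Let $\mathbf y=\bar{\mathbf x}-\mathbf b=\mathbf K\bar{\boldsymbol\lambda}$. Expanding $P_i(b_i)=0$ about $\bar x_i$ gives $P_i(\bar x_i)\ge\bar\lambda_i^Ty_i-\frac12\rho_i\|y_i\|^2$. Hence
$$2\sum_iP_i(\bar x_i)\ge\bar{\boldsymbol\lambda}^T\Big(\big(K+K^T-K^T\operatorname{diag}(\rho)K\big)\otimes I_n\Big)\bar{\boldsymbol\lambda},$$
which proves sufficiency.

Equality holds when every Hessian is $\kappa I_n$. Such costs realize any prescribed $\boldsymbol\lambda$: put $\mathbf x=\mathbf b+\mathbf K\boldsymbol\lambda$ and $f_j(v)=\frac\kappa2\|v-x_j\|^2-\lambda_j^Tv$. This proves necessity. $\square$

Let $\Pi=I-1_N1_N^T/N$. Suitably weighted expanders of fixed degree satisfy $\|L-\Pi\|\le1/5$ for arbitrarily large $N$ (Hoory, Linial and Wigderson, 2006).

**Corollary 1.** *In the setting of Theorem 4, let $N>4$, $\|L-\Pi\|\le1/5$ and $\varepsilon=12\kappa/(5(N-4))$. Then (16) holds. For $c_0$-strongly convex costs,*
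$$f(\bar{\mathbf x})-f(\mathbf x^*)\le\Big(\frac{3\kappa}{c_0(N-4)}\Big)^2\big(f(\mathbf b)-f(\mathbf x^*)\big).$$

*Proof.* For $v\perp1_N$, we have $\|Lv-v\|\le\|v\|/5$ and $\|Lv\|\le6\|v\|/5$. Thus
$$2v^TLv\ge\|Lv\|^2+\tfrac{24}{25}\|v\|^2\ge\tfrac53\|Lv\|^2,$$
and so $K+K^T\succeq\frac53\varepsilon K^TK$.

Put $\theta=5\varepsilon/4$ and $\Gamma=(K+\kappa^{-1}I)^{-1}$. Then $\Gamma1_N=\kappa1_N$. On the invariant subspace $1_N^\perp$ we have $v^TKv\ge\|v\|^2/\theta$, so $\Gamma$ has norm at most $\kappa\theta/(\kappa+\theta)$ there. By the Sherman–Morrison formula,
$$\Gamma_{ii}\le\frac\kappa N+\frac{N-1}N\,\frac{\kappa\theta}{\kappa+\theta},\qquad \rho_i=\frac{\Gamma_{ii}}{1-\Gamma_{ii}/\kappa}\le\frac{\kappa+N\theta}{N-1}=\frac53\varepsilon.$$
This proves (16). The cost bound follows from (2) and $\|L^+\|\le5/4$. $\square$

**Remark 4.** On any fixed graph, $\rho_i\to\kappa/(N-1)$ as $\varepsilon\to0$, so (16) fails for small $\varepsilon$. The sub-optimality of (1) is therefore what finances the payments. Andreyanov and Sadzik (2021) found this effect in a centralized market. Corollary 1 obtains it with a bounded number of neighbors per agent.

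### 4.4 Numerical example

Take the ring $1\to2\to3\to1$ with the data of Liang et al. (2017): $b_i=1/3$ and costs $x_1^2/2$, $x_2^2/8$, $x_3^2/2$. With $y=\xi-1/3$, system (5) gives
$$R_1(\xi)=\frac{(1+\varepsilon)(1+4\varepsilon)\,y-(2+4\varepsilon)/3}{5+4\varepsilon}.$$
For $\varepsilon=1$, the payment is $P_1=(5y^2-2y)/9$. The minimizer of $f_1+P_1$ is $16/57$, which is the equilibrium allocation of agent 1 in that paper.

Now put two resources on the same ring, with $\mathbf b=0$ and $f_j=\frac12x^TD_j^{-1}x$ for $j=2,3$. System (5) gives
$$R_1(\xi)=\varepsilon\big(I-(I+\varepsilon D_3)^{-1}(I+\varepsilon D_2)^{-1}\big)^{-1}\xi.$$
By Lemma 5, agent 1 can be made truthful if and only if $D_2$ and $D_3$ commute. For
$$D_2=\begin{bmatrix}1&0\\0&4\end{bmatrix},\qquad D_3=\frac12\begin{bmatrix}5&-3\\-3&5\end{bmatrix},$$
we have $\|C\|=9/2$ and $\det\Theta=2583/4$. Theorem 2 gives $\eta(\varepsilon)=\frac{9}{2296}r^2\varepsilon^2+O(\varepsilon^3)$.

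## 5. Conclusions

The equilibrium of the algorithm of Liang, Zeng and Hong can be made exactly truthful for one resource on every strongly connected weight-balanced graph, and for several resources only on undirected graphs. In the remaining case, the optimal order of the gain from lying is $\varepsilon^2$, and no algorithm of the form (14) satisfying Assumption 2 combines truthfulness with a positive efficiency guarantee. Where truthful payments exist, one matrix inequality decides whether they need a subsidy. These results concern steady states. Incentives during the transient, and the communication needed to evaluate (7), are left open.
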